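\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\mh}{\hat m}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}
\title[Limits of penalized likelihood for segmentation]{Limits of Penalized Likelihood for the Segmentation of Two-Parameter Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cleynen and Lebarbier proved an oracle inequality for penalized likelihood segmentation in exponential families under two restrictions: the parameters stay in a compact set, and the change-points lie on a grid of mesh at least a multiple of $\log^2 n$. We study how far these can be relaxed, through lower bounds that hold for every non-random collection of partitions and penalty. With one parameter, neither restriction is needed to obtain a Hellinger risk of order $K\log(en/K)$ on signals with $K$ segments. With two parameters and no fixed compact set, we exhibit a weighted Gaussian family in which every such criterion has maximal risk at least $\sqrt{nK}/60$, for $4\le K\le n/2$. On fixed compact sets, the oracle inequality on regular grids of mesh $\ell_n$ holds for all regular families if and only if $\ell_n/\log n\to\infty$. In a second two-parameter family, on any compact set with non-empty interior, the best criterion misses the rate $K\log(en/K)$, for the worst $K$, by a factor of exact order $\log n/\log\log n$.
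\end{abstract}

\maketitle

\section{Introduction}

A standard way to segment a sequence is to maximize the likelihood on each candidate partition and then to subtract a penalty. Most of the theory asks which penalty should be used. We ask here whether a good penalty exists at all. The observations are independent, with
\[
Y_t\sim s(t)=P_{\theta_t},\quad 1\le t\le n,\qquad
\frac{dP_\theta}{d\mu}=p_\theta=\exp[\theta\cdot T-A(\theta)],
\]
and the parameter $\theta_t\in\R^d$ is constant on each of $K$ unknown segments.

Cleynen and Lebarbier \cite{CL}, extending their study of count data \cite{CL14}, showed that a penalty of order $|m|\log(en/|m|)$, for a partition $m$ with $|m|$ segments, gives an oracle inequality in Hellinger loss. They assume that the $\theta_t$ lie in a compact set $\nu$ on which $\nabla A$ is positive, and the constant in their penalty depends on $\nu$. They also build all partitions on a grid whose cells contain at least $\Gamma\log^2n$ points. Such a grid costs up to $\log^2 n$ per change-point, whereas the minimax risk is of order $K\log(en/K)$ for $K\ge3$ in the Gaussian and categorical models with quadratic loss \cite{GHZ,DLT}.

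One might expect that a better proof, or a better penalty, would remove both restrictions. For $d=1$ they can indeed be dropped (Proposition \ref{upper}). We show that for $d=2$ no penalty removes either of them.
\begin{itemize}
\item Take the densities proportional to $e^{\theta_1y+\theta_2y^2}/(1+|y|)$, with no restriction on the parameters. For $4\le K\le n/2$, every non-random collection and penalty has maximal risk at least $\sqrt{nK}/60$, even if it is tuned to $K$. Other estimators reach $K\log(en/K)$ in this family.
\item On a fixed compact set, $\log^2n$ can be replaced by a large enough multiple of $\log n$, and in general by nothing smaller. The risk is then at most of order $\min(n,K\log n)$. We construct a family in which no non-random collection and penalty improves on this order for $K\ge\sqrt n$, unless its risk at a constant signal exceeds $n^{1/4}$.
\end{itemize}
In both families we also give three-segment signals for which, with high probability, all the maximum-likelihood segmentations on a fine grid are poor at the same time. A data-driven choice of the number of segments, such as the slope heuristic \cite{ArS} used in \cite{CL}, therefore does not help there.

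The negative results that we know of concern particular classes of penalties. Minimal penalty theorems \cite{BM,VFLR} show that penalties which are too small overfit. Closer in spirit, Arlot \cite{Ar} proved that in heteroscedastic regression every penalty depending only on the dimension loses a constant factor. On the side of likelihood ratios, a distribution-free tail bound is classical in dimension one (see \cite{Wa}), and Chardon, Pathak and Zhivotovskiy \cite{CPZ} showed that uniform chi-square behavior fails in two-dimensional logistic regression. Such a failure does not by itself rule out penalization, since the penalty could be enlarged or reshaped; our work is to exclude this possibility. Procedures which avoid the likelihood are developed in \cite{BBS,BB}, and in \cite{Ch} for change-points in one-parameter families.

Our examples borrow an old device from counterexamples to maximum likelihood, a density with a spike at one observation (see \cite{LC} and \cite[Proposition 1]{BB}). To treat all penalties at once we compare the selections made on two coupled samples, so that the penalty cancels. This monotonicity of maximizers is familiar in mechanism design \cite{Ro}.

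Section \ref{proc} describes the procedures and states the results. Section \ref{bounds} controls the maximized likelihood in the two families, and Section \ref{proofs} contains the proofs of the main statements.

\section{Model selection procedures}\label{proc}

\subsection{Penalized likelihood criteria}

All families are minimal and regular. Thus $\Theta=\{A<\infty\}$ is open, and $\nabla A$ is a diffeomorphism from $\Theta$ onto the interior of the convex support of $T$ \cite{BN}. For an interval $J$ and a partition $m$ of $\{1,\dots,n\}$ into intervals, let
\[
L_J=\sup_{\theta\in\Theta}\sum_{t\in J}\log p_\theta(Y_t),\qquad L_m=\sum_{J\in m}L_J .
\]
The estimator $\hat s_m$ equals, on each $J\in m$, the maximum-likelihood distribution $\hat P_J$. Under $\hat P_J$ the mean of $T$ is the empirical mean $\bar T_J$. When the supremum is not attained we use the extended estimator \cite{BN}, as one does for categorical data. For $d=1$ and for the family $\G_2$ below, this is a limit in total variation along a maximizing sequence, and it still has mean $\bar T_J$.

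A \emph{criterion} is a non-random collection $\M$ of partitions together with a non-random function $\pen:\M\to\R$. It selects
\[
\mh\in\arg\max_{m\in\M}\{L_m-\pen(m)\},
\]
with any measurable rule for ties. The penalty may depend on the lengths and positions of the segments. Both $\M$ and $\pen$ may depend on $n$, on the family, on $\nu$ and on $K$.

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and $h^2(s,u)=\sum_th^2(s(t),u(t))\le n$. The Kullback--Leibler divergence $\KL(s,u)$ is summed over $t$ in the same way, and $\bar s_m$ minimizes it over the set $\mathcal S_m$ of signals that are constant on the segments of $m$. We write
\[
R(s)=\Eb\, h^2(s,\hat s_{\mh}),\qquad \phi(K)=K\log(en/K),
\]
and $R_K(\nu)$ for the supremum of $R(s)$ over signals with at most $K$ segments and parameters in $\nu$. We shall often use the inequalities
\begin{equation}\label{hell}
h^2(P,Q)+h^2(P',Q)\ge\tfrac12h^2(P,P'),\qquad
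h^2(P,Q)\ge\tfrac12\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2 ,
\end{equation}
where $E$ is any measurable set.

A \emph{grid} is a fixed partition, whose segments are called cells. The regular grid of mesh $\ell$ has cells of length $\ell$, the last one absorbing the remainder. Given a grid, $\mh_D$ maximizes $L_m$ over the partitions with $D$ segments built on it. Any penalty on these partitions that depends only on $|m|$ selects one of the $\mh_D$, even if it is calibrated from the data.

\subsection{Main results}

Both of our families have the Gaussian sufficient statistic $T(y)=(y,y^2)$. The family $\G_1$ is defined by
\[
\mu(dy)=\frac{dy}{1+|y|}\ \text{ on }\R,\qquad \Theta=\{\theta_2<0\}.
\]
As in the Gaussian model, $L_J$ is infinite if $|J|=1$ and is almost surely attained otherwise. For $\G_1$, segments are therefore required to contain at least two points.

\begin{thrm}\label{free}
Consider $\G_1$. For each $n\ge8$ there are a three-point set $\nu_n\subset\Theta$, with $\nabla A(\nu_n)\subset(0,\infty)^2$, and a constant signal $s^0$ with parameter in $\nu_n$, such that the following hold.
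\begin{itemize}
\item[(i)] For every criterion and every $4\le K\le n/2$,
\begin{equation}\label{trade}
R_K(\nu_n)\ge\frac{nK}{48\,(K+30R(s^0))}\qquad\text{and}\qquad R_K(\nu_n)\ge\frac{\sqrt{nK}}{60}.
\end{equation}
\item[(ii)] There is a three-segment signal $s$ with parameters in $\nu_n$ such that, for every grid whose cells have lengths between $2$ and $\ell$,
\[
\Pb\Big[\min_Dh^2(s,\hat s_{\mh_D})\ge\tfrac13\lfloor n/(2\ell)\rfloor\Big]\ge\tfrac34 .
\]
\end{itemize}
\end{thrm}

The first bound in (\ref{trade}) has the order $nK/D$ of the approximation error of a regular partition with $D\asymp K+R(s^0)$ segments, chosen without looking at the data. The set $\nu_n$ varies with $n$, so there is no conflict with \cite{CL}. To work on a fixed compact set we use the family $\G_2$, defined by
\[
\mu=\tfrac12\delta_0+\sum_{k\ge1}a_k\delta_{2^{-k}},\qquad
a_k=\frac{c_0}{(k+2)\log(k+2)\,[\log\log(k+2)]^2},
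\]
where $c_0$ makes $\mu$ a probability. Here $T$ is bounded, $\Theta=\R^2$ and $\nabla A$ is positive, so the distributional assumptions of \cite{CL} hold on every compact set.

\begin{thrm}\label{compact}
Consider $\G_2$.
\begin{itemize}
\item[(i)] Let $\nu$ be compact with non-empty interior. There are $c>0$, $n_0$ and a constant signal $s^0$ with parameter in $\nu$ such that, for $n\ge n_0$, every criterion with $R(s^0)\le n^{1/4}$ satisfies
\[
R_K(\nu)\ge c\min(n,K\log n)\qquad\text{for all }\sqrt n\le K\le n .
\]
\item[(ii)] For every $\Gamma>0$ there are a two-point set $\nu$ and $c>0$ with the following property. For any regular grids of mesh $\ell_n\le\Gamma\log n$, there are three-segment signals $s$, built on these grids and with parameters in $\nu$, such that
\[
\Pb\Big[\min_Dh^2(s,\hat s_{\mh_D})\ge c\,n^{1/5}\Big]\longrightarrow1 .
\]
\end{itemize}
\end{thrm}

The next proposition shows that the order $\log n$ in Theorem \ref{compact} is the right one, and that two parameters are needed in both theorems. It follows from standard model selection arguments.

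\begin{prpstn}\label{upper}
\textup{(a)} For every family and every compact $\nu\subset\Theta$ there are constants $\Gamma_0,\beta,C$ with the following property. Let $n\ge2$, let $\M$ be built on a grid whose cells have length at least $\Gamma_0\log n$, and let $\pen(m)\ge\beta\phi(|m|)$. Then, for every signal with parameters in $\nu$,
\[
R(s)\le2\inf_{m\in\M}\{\KL(s,\bar s_m)+\pen(m)\}+C ,
\]
however the estimator is defined when a maximum of the likelihood fails to exist.

\textup{(b)} If $d=1$, the collection of all partitions with $\pen(m)=12\phi(|m|)$ gives $R_K(\Theta)\le12\phi(K)+2$ for all $K\le n$.
\end{prpstn}

\begin{crllr}\label{cor}
\textup{(a)} Let $\M$ consist of all partitions built on the regular grid of mesh $\ell_n\le n$. Then $\ell_n/\log n\to\infty$ if and only if, for every family and every compact $\nu\subset\Theta$, there are $\beta$ and $C$ such that the penalty $\beta\phi(|m|)$ gives
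\[
R(s)\le C\inf_{m\in\M}\{\KL(s,\bar s_m)+\phi(|m|)\}
\]
for all $n$ and all signals with parameters in $\nu$.

\textup{(b)} Let $\rho_n(\nu)$ be the infimum over all criteria of $\max_{K\le n}R_K(\nu)/\phi(K)$. For every family and every compact $\nu\subset\Theta$, $\rho_n(\nu)=O(\log n/\log\log n)$. For $\G_2$ and compact $\nu$ with non-empty interior, $\rho_n(\nu)\asymp\log n/\log\log n$.
\end{crllr}

\begin{rmrk}\rm
These lower bounds are specific to the likelihood. Suppose that each model $\mathcal S_m$ is separable for $h$, that its densities form a VC-subgraph class of functions of $(t,y)$ with index $V_m$, and that $\sum_me^{-\Delta_m}\le1$. By \cite{BBS,BB}, a penalized $\rho$-estimator then has risk at most a universal constant times
\[
\inf_m\{h^2(s,\mathcal S_m)+V_m[1+\log_+(n/V_m)]+\Delta_m\}.
\]
Here the log-densities lie in a linear space of dimension $(d+1)|m|$, so $V_m\le(d+1)|m|+2$, and we may take $\Delta_m=2\phi(|m|)$. The risk is thus $O(\phi(K))$ over the whole of $\Theta$, in $\G_1$ as in $\G_2$. This fact is not used in our proofs.
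\end{rmrk}

\section{Likelihood bounds}\label{bounds}

For $M>0$ and $a\neq0$, the function
\[
f_{M,a}(y)=M\big[1-(y/a-1)^2\big]=M\big(2y/a-y^2/a^2\big)
\]
is of the form $\theta\cdot T(y)$. It equals $M$ at $a$ and is almost zero for $|y|\ll|a|/M$. With two parameters one can therefore put a spike on the largest observation of a segment while hardly changing the density at much smaller observations.

\subsection{Control of $L_J$ in the family $\G_1$}\label{secG1}

In this subsection $J$ is fixed, $W\to\infty$ and $\sigma=\exp(e^W)$. Put $a_-=\sigma$ and $a_+=(1+W^{-1/4})\sigma$. Let $P^0$ and $P^\pm$ be the members of $\G_1$ with $\mu$-densities proportional to $\exp f_{1,\sigma}$ and $\exp f_{2W,a_\pm}$. Their means are positive, because $\theta_1>0$ and $\mu$ is symmetric. Note that $\mu([-r,r])=2\log(1+r)$.

\begin{lmm}\label{laws}
Under $P^0$, $e^{-W}\log|Y|$ converges in law to the uniform distribution on $[0,1]$, and $dP^0/d\mu=O(e^{-W})$ uniformly. Under $P^\pm$, $2\sqrt W(Y/a_\pm-1)$ converges in law to $\mathcal N(0,1)$. In particular $h^2(P^-,P^+)\to1$.
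\end{lmm}

\begin{proof}
On $|y|\le\sigma/W$ we have $f_{1,\sigma}=O(1/W)$. The $\mu$-integral of $\exp f_{1,\sigma}$ over the complement is at most $(W/\sigma)\int\exp f_{1,\sigma}(y)\,dy=O(W)$. Hence the normalizing constant is equivalent to $2e^W$, and $P^0(|Y|\le\sigma^v)\to v$ for $0<v<1$. The density bound follows from $f_{1,\sigma}\le1$.

Let $a=a_\pm$. The $\mu$-integral of $e^{-2W(y/a-1)^2}$ over $|y|\le a/4$ is $O(e^{-9W/8}e^W)=o(W^{-1/2})$. On $|y|>a/4$, the substitution $z=2\sqrt W(y/a-1)$ turns the integrand into
\[
\frac1{2\sqrt W}\,\frac a{1+|y|}\,e^{-z^2/2}\,dz .
\]
The middle factor is at most $4$ and tends to $1$ for each $z$, so dominated convergence gives the Gaussian limit. The last claim holds since $W^{-1/4}\gg W^{-1/2}$.
\end{proof}

\begin{prpstn}\label{lik1}
Let $|J|\ge2$. Suppose that $j$ of the observations in $J$ have law $P^0$ and that each of the other $i=|J|-j$ has law $P^-$ or $P^+$. Then, in probability,
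\begin{equation}\label{limit}
L_J/W\longrightarrow-j+\one_{\{i=0\}} .
\end{equation}
If $i=0$, then also $|J|\,h^2(P^0,\hat P_J)\ge\frac12-o_P(1)$.
\end{prpstn}

\begin{proof}
Let $x$ be the observation of largest modulus, $r=\max(i,1)$ and $\pi=r/|J|$. The limit in (\ref{limit}) equals $r-|J|$. By Lemma \ref{laws}, in probability $r$ of the ratios $Y_t/x$ tend to $1$ and the others tend to $0$. Moreover $\log\log|x|=W+O_P(1)$. In particular, the first two empirical moments are $\pi x(1+o_P(1))$ and $\pi x^2(1+o_P(1))$.

\emph{Lower bound.} Splitting at $|y|=|x|/W$ gives
\[
\int\exp f_{W,x}\,d\mu\le2e^2\log(1+|x|)+2\sqrt W e^W ,
\]
whose logarithm is at most $W+O_P(\log W)$. Since $\sum_{t\in J}f_{W,x}(Y_t)=rW+o_P(W)$, we obtain $L_J\ge(r-|J|)W-o_P(W)$.

\emph{Upper bound.} If a compactly supported probability $Q$ has $\mu$-density at most $b$, Jensen's inequality gives $\int\log p_\theta\,dQ\le\log b$ for all $\theta$. This integral depends only on the first two moments of $Q$.

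Suppose that $\pi<1$, and fix $\pi'\in(\pi,1)$. Let $Q_0$ be the normalized restriction of $\mu$ to $[-|x|^{1/2},|x|^{1/2}]$. It is centered, its second moment is at most $|x|$, and its density is at most $1/\log|x|$. We look for a uniform distribution $Q_1$ on an interval such that $(1-\pi')Q_0+\pi'Q_1$ has the two empirical moments. The mean and variance of $Q_1$ must be
\[
\frac\pi{\pi'}\,x\,(1+o_P(1))\qquad\text{and}\qquad\frac\pi{\pi'}\Big(1-\frac\pi{\pi'}\Big)x^2(1+o_P(1)).
\]
So $Q_1$ exists with probability tending to one. Its interval has length of order $|x|$ and lies within $O_P(|x|)$ of the origin, so its $\mu$-density is $O_P(1)$. Therefore
\[
L_J/|J|\le-(1-\pi')\log\log|x|+O_P(1)=-(1-\pi')W+O_P(1).
\]
As $\pi'$ is arbitrarily close to $\pi$, (\ref{limit}) follows.

If $\pi=1$, then $i=|J|\ge2$. Take for $Q$ the uniform distribution with the empirical mean and variance. The empirical standard deviation is at least $|Y_t-Y_{t'}|/\sqrt{2|J|}$ for $t\ne t'$ in $J$, and $\sigma/|Y_t-Y_{t'}|=O_P(\sqrt W)$ by Lemma \ref{laws}. So $Q$ has $\mu$-density $O_P(\sqrt W)$, and $L_J\le O_P(\log W)$.

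\emph{Loss.} Let $i=0$. Under $\hat P_J$ the first two moments of $v=y/x$ are $\pi+o_P(1)$. The Cauchy--Schwarz and Markov inequalities give
\[
\hat P_J(v>1/W)\ge\frac{(\int v\,d\hat P_J-1/W)_+^2}{\int v^2\,d\hat P_J}=\pi+o_P(1),\qquad \hat P_J(v>W)=o_P(1).
\]
The set $\{1/W<v\le W\}$ has $\mu$-measure at most $2\log W$, so its $P^0$-probability tends to $0$ uniformly in $x$. Since $\pi=1/|J|$, we conclude by (\ref{hell}).
\end{proof}

\subsection{Control of $L_J$ in the family $\G_2$}

Here $L_J\ge0$, because $A(0)=0$. The weights $a_k$ decrease and satisfy
\begin{equation}\label{ak}
c/k^2\le a_k\le1/k,\qquad\sum_{k\ge x}a_k\asymp\frac1{\log\log x}\quad(x\to\infty).
\end{equation}

\begin{lmm}\label{lik2}
\textup{(a)} If $J$ contains an observation at least $2^{-k}$, or contains only zeros, then $L_J\le C|J|\log(k+n)$, where $C$ is an absolute constant.

\textup{(b)} If one observation in $J$ equals $2^{-k}$, with $k\ge3$, and the others are zero, then $L_J\ge\log k-2|J|$.
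\end{lmm}

\begin{proof}
(a) Let $\eta=2^{-k-n}$, and let $\Pi$ be the convex polygon with vertices $T(0)$ and $T(2^{-j})$, $1\le j\le k+n$. It is defined by the following inequalities, read as affine inequalities in $(y,y^2)$:
\[
y(\tfrac12-y)\ge0,\qquad(y-2^{-j})(y-2^{-j-1})\ge0\ \ (1\le j<k+n),\qquad y(y-\eta)\ge0 .
\]
All but the last hold on the support of $\mu$, and hence at $\bar T_J$. The last holds at $\bar T_J$ as well: either all observations vanish, or
$\sum_{t\in J}Y_t(Y_t-\eta)\ge4^{-k}/2-n\eta^2/4\ge0$.
So $\bar T_J\in\Pi$. At a vertex $T(y)$, the affine function $z\mapsto\theta\cdot z-A(\theta)$ is at most $-\log\mu(\{y\})\le C\log(k+n)$. The same bound then holds at $\bar T_J$.

(b) Put $x=2^{-k}$ and $w=\log k$, and consider $\int\exp f_{w,x}\,d\mu$. The atom $x$ contributes at most $1$. There are at most $\log_2(2w)$ atoms in $(x/(2w),x/2]$. Each has mass at most $e^{-w}$ and satisfies $f_{w,x}\le3w/4$, so together they contribute at most $\log_2(2w)e^{-w/4}\le2$. At all other atoms $f_{w,x}\le1$. The integral is thus at most $3+e<e^2$, while $\sum_{t\in J}f_{w,x}(Y_t)=w$.
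\end{proof}

Call an interval \emph{quiet} if all its observations are smaller than $2^{-n}$, and \emph{ordinary} otherwise. Let $H_m$ be the sum of $L_J$ over the quiet segments of $m$.

\begin{lmm}\label{quiet}
Fix $\theta^0\ne\theta^1$ and put $p=P_{\theta^0}(\{0\})$. There are $c,\delta>0$ such that, for $n$ large enough:
\begin{itemize}
\item[(a)] $0\le L_m-H_m\le n^2$ for all $m$;
\item[(b)] $h^2(P_{\theta^i},\hat P_J)\ge\delta$ for $i=0,1$ if $J$ is quiet, and $h^2(P_{\theta^0},Q)+h^2(P_{\theta^1},Q)\ge4\delta$ for all $Q$;
\item[(c)] if the observations in $J$ have law $P_{\theta^0}$ and $u\ge n^2$, then
\[
\Pb[J\text{ is quiet and }L_J>u]\ge c\,p^{|J|}/\log u .
\]
\end{itemize}
\end{lmm}

\begin{proof}
Part (a) follows from Lemma \ref{lik2}(a) with $k=n$. If $J$ is quiet, then $\hat P_J$ has mean less than $2^{-n}$ and gives mass at most $2^{1-n}$ to the point $1/2$. So (b) follows from (\ref{hell}). By Lemma \ref{lik2}(b), the event in (c) occurs when the first observation of $J$ is some $2^{-k}$ with $\log k\ge2u$ and the others are zero. As $p_{\theta^0}$ is bounded below, (c) follows from (\ref{ak}).
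\end{proof}

\section{Proofs of the main results}\label{proofs}

We say that a change-point is \emph{inside} an interval $I$ if it separates two consecutive points of $I$. We write $c_I(m)$ for the number of change-points of $m$ inside $I$.

\subsection{Proof of Proposition \ref{upper}}

Suppose that, for each interval $J$, a variable $X_J$ depends only on the observations in $J$ and satisfies $\Eb e^{X_J}\le3$. There are at most $e^{\phi(D)}$ partitions with $D$ segments, and $\sum_D3^De^{-2\phi(D)}\le\sum_{D\ge1}(3/e^2)^D<1$. By Markov's inequality,
$V=\max_m\big(\sum_{J\in m}X_J-3\phi(|m|)\big)_+$
satisfies $\Pb[V>x]\le e^{-x}$, so $\Eb V\le1$. The common refinement $m\vee\mh$ has between $\max(|m|,|\mh|)$ and $|m|+|\mh|$ segments. Hence
\begin{equation}\label{union}
\sum_{J\in m\vee\mh}X_J\le3\phi(|m|)+3\phi(|\mh|)+V .
\end{equation}

\subsubsection{Compact parameter sets}
Choose $\varepsilon>0$ such that the closed $\varepsilon$-neighborhood of the convex hull of $\nabla A(\nu)$ lies in $\nabla A(\Theta)$. Its preimage $\nu'$ is compact, so $\|\theta-\theta'\|^2\le C_1\KL(P_\theta,P_{\theta'})$ on $\nu'$. Let $\xi_t=T(Y_t)-\Eb T(Y_t)$ and $\xi_J=\sum_{t\in J}\xi_t$. Since $\nabla^2A$ is bounded near $\nu$, Chernoff's bound on each coordinate gives
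\[
\Pb[\|\xi_J\|\ge x]\le2d\,e^{-cx^2/|J|},\qquad0\le x\le\varepsilon|J| .
\]
For $C_2$ large enough, (\ref{union}) therefore applies to $X_J=\|\xi_J\|^2\one_{\{\|\xi_J\|\le\varepsilon|J|\}}/(C_2|J|)$. For $\Gamma_0$ large enough, the event $\Omega$ that $\|\xi_J\|\le\varepsilon|J|$ for all cells has probability at least $1-2d/n$.

On $\Omega$ the same inequality holds for all unions of cells. So, for $m\in\M$, the parameters $\hat\theta_t$ of $\hat s_{\mh}$ and $\bar\theta_t$ of $\bar s_m$ exist and belong to $\nu'$. By the definition of $\mh$,
\[
\KL(s,\hat s_{\mh})\le\KL(s,\bar s_m)+\sum_t(\hat\theta_t-\bar\theta_t)\cdot\xi_t+\pen(m)-\pen(\mh).
\]
As $\hat\theta_t-\bar\theta_t$ is constant on the segments of $m\vee\mh$, the sum is at most
\[
\sum_t\frac{\|\hat\theta_t-\bar\theta_t\|^2}{4C_1}+C_1\sum_{J\in m\vee\mh}\frac{\|\xi_J\|^2}{|J|}
\le\frac{\KL(s,\hat s_{\mh})+\KL(s,\bar s_m)}2+C_1C_2\sum_{J\in m\vee\mh}X_J .
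\]
Take $\beta=3C_1C_2$. Using (\ref{union}) and $h^2\le\KL/2$, we get on $\Omega$
\[
h^2(s,\hat s_{\mh})\le\tfrac32\KL(s,\bar s_m)+2\pen(m)+C_1C_2V .
\]
The complement of $\Omega$ contributes at most $2d$ to the risk. This proves (a).

\subsubsection{One parameter}
Let $m$ be the partition of the signal. If the parameter equals $\theta^0$ throughout $J$, put $G_J=L_J-\sum_{t\in J}\log p_{\theta^0}(Y_t)$. Chernoff's bound on the two sides of the mean gives $\Pb[G_J>x]\le2e^{-x}$, so $\Eb e^{G_J/2}\le2\sqrt2$. Thus (\ref{union}) applies with $X_J=G_J/2$ on these intervals and $X_J=0$ on the others. Since $p_{(\theta+\theta^0)/2}=\sqrt{p_\theta p_{\theta^0}}/(1-h^2(P_{\theta^0},P_\theta))$, we have for all $\theta$
\[
|J|\,h^2(P_{\theta^0},P_\theta)+\frac12\sum_{t\in J}\log\frac{p_\theta}{p_{\theta^0}}(Y_t)\le G_J .
\]
Sum over $J\in m\vee\mh$, passing to the limit along maximizing sequences if necessary. As $L_m$ is at least the log-likelihood of $s$, this gives
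\[
h^2(s,\hat s_{\mh})+\tfrac12(L_{\mh}-L_m)\le6\phi(|m|)+6\phi(|\mh|)+2V .
\]
Finally $L_{\mh}-L_m\ge12\phi(|\mh|)-12\phi(|m|)$, and $\phi$ increases on $[1,n]$. This proves (b).\qed

\subsection{Proof of Theorem \ref{free}}

\subsubsection{Choice of $\nu_n$}
Let $Y^0_t,Y_t^-,Y_t^+$, $1\le t\le n$, be independent with the laws $P^0,P^-,P^+$ of Section \ref{secG1}. Each labeling $\lambda\in\{0,-,+\}^n$ defines a signal $s^\lambda$ and a sample $Y^\lambda=(Y_t^{\lambda_t})_t$ from it. Let $I(\lambda)=\{t:\lambda_t\neq0\}$. The zero labeling gives $s^0$ and $Y^0$.

There are finitely many labelings and intervals. By Lemma \ref{laws} and Proposition \ref{lik1}, we can therefore fix $W=W(n)$ such that $h^2(P^-,P^+)\ge2/3$, and such that the following hold on an event $\Omega$ of probability at least $3/4$:
\begin{gather}
\Big|\frac{L_m(Y^\lambda)}W+n-|I(\lambda)|-\#\{J\in m:J\cap I(\lambda)=\emptyset\}\Big|<\frac14,\label{count}\\
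|J|\,h^2\big(P^0,\hat P_J(Y^0)\big)\ge\tfrac13 .\label{var}
\end{gather}
Here $\lambda$ is any labeling, $m$ any partition without singletons, and $J$ any interval with $|J|\ge2$. Let $\nu_n$ consist of the three parameters. Neither $\nu_n$ nor $\Omega$ depends on a criterion. By (\ref{hell}), for every $Q$,
\begin{equation}\label{bias}
h^2(P^-,Q)+h^2(P^+,Q)\ge\tfrac13 .
\end{equation}

\subsubsection{Elimination of the penalty}
The next lemma says that filling an interval with true changes never makes a criterion put more change-points there.

\begin{lmm}\label{exchange}
Suppose that $I=I(\lambda)$ is a non-empty interval. On $\Omega$, every criterion satisfies $c_I(\mh(Y^\lambda))\le c_I(\mh(Y^0))$.
\end{lmm}

\begin{proof}
Write $m=\mh(Y^0)$ and $m'=\mh(Y^\lambda)$. Add the inequality stating that $m$ is at least as good as $m'$ for $Y^0$ to the one stating that $m'$ is at least as good as $m$ for $Y^\lambda$. The penalties cancel, and
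\[
L_{m'}(Y^0)-L_{m'}(Y^\lambda)\le L_m(Y^0)-L_m(Y^\lambda).
\]
Exactly $c_I(m)+1$ segments of $m$ meet $I$. By (\ref{count}), the right-hand side divided by $W$ differs from $c_I(m)+1-|I|$ by less than $1/2$, and likewise for $m'$. Hence $c_I(m')<c_I(m)+1$.
\end{proof}

\subsubsection{Proof of (i)}
Let $R_0=R(s^0)$. By (\ref{var}), $\Eb[|\mh(Y^0)|\one_\Omega]\le3R_0$, and in particular $R_0>0$. Put
\[
q=\lfloor(K-2)/2\rfloor\ge K/5,\qquad N=\lceil12R_0/q\rceil,\qquad b=\lfloor n/(2qN)\rfloor .
\]
If $b=0$, then $n<2qN\le n/2+24R_0$. So $R_K(\nu_n)\ge R_0>n/48$, and the first bound in (\ref{trade}) holds.

If $b\ge1$, there are $N$ disjoint intervals of length $2qb$. One of them, $I$, satisfies
\[
\Eb[c_I(\mh(Y^0))\one_\Omega]\le3R_0/N\le q/4 .
\]
Divide $I$ into $q$ blocks of length $2b$. Give the label $-$ to the first half of each block, $+$ to the second half, and $0$ to the points outside $I$. The signal $s^\lambda$ has at most $2q+2\le K$ segments. By (\ref{bias}), a block with no selected change-point inside it contributes at least $b/3$ to the loss. Lemma \ref{exchange} then gives
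\[
R(s^\lambda)\ge\frac b3\,\Eb\big[\big(q-c_I(\mh(Y^0))\big)\one_\Omega\big]\ge\frac{bq}6\ge\frac n{24N}\ge\frac{nK}{24(K+60R_0)} .
\]
This proves the first bound in (\ref{trade}).

Since $R_0\le R_K(\nu_n)$, the number $x=R_K(\nu_n)/\sqrt{nK}$ satisfies $x\sqrt{K/n}+30x^2\ge1/48$. As $K/n\le1/2$ and $1/(60\sqrt2)+1/120<1/48$, we get $x>1/60$.

\subsubsection{Proof of (ii)}
Let $I$ consist of the last $2\lfloor n/4\rfloor$ points. Label its first half $-$, its second half $+$, and the other points $0$. The number $F$ of cells disjoint from $I$ is at least $\lfloor n/(2\ell)\rfloor$. By (\ref{count}), on $\Omega$ each $\mh_D$ maximizes the number of segments disjoint from $I$, and this maximum is $\min(D-1,F)$. If $D-1\le F$, a single segment contains $I$, and the loss is at least $\lfloor n/4\rfloor/3$ by (\ref{bias}). Otherwise the loss is at least $F/3$ by (\ref{var}).\qed

\subsection{Proof of Theorem \ref{compact}(i)}

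A continuous real function on a disc is not injective. So there are $\theta^0\ne\theta^1$ in $\nu$ with $A(\theta^0)=A(\theta^1)$. Both give the same mass $p\in(0,1)$ to the origin. Let $s^0$ be the constant signal with parameter $\theta^0$. Below, $n$ is large, and constants depend only on $\theta^0$ and $\theta^1$.

\subsubsection{Control of the number of short segments}
Let $S_\ell$ be the number of ordinary segments of $\mh$ of length at most $\ell$. We show that a criterion which returns many such segments for some signal must pay for them at $s^0$.

\begin{prpstn}\label{transfer}
For every criterion, every $\ell\le n$ and every signal $s$ with parameters in $\{\theta^0,\theta^1\}$,
\[
R(s^0)\ge\frac{c\,p^\ell}{\ell^2\log n}\,\Eb_sS_\ell .
\]
\end{prpstn}

\begin{proof}
Put $Z_t=Y_t$ if $Y_t<2^{-n}$, and $Z_t=*$ otherwise. Since $A(\theta^0)=A(\theta^1)$, the probabilities of a value $y<2^{-n}$ under the two parameters have ratio $1+O(2^{-n})$. The same is then true of the value $*$, whose probability is bounded below. Hence the law of $Z=(Z_t)_t$ under $s$ is at most twice its law under $s^0$.

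The vector $Z$ determines the quiet intervals and every $H_m$. Let
\[
H^*(z)=\max_{m\in\M}\{H_m(z)-\pen(m)\},
\]
and call $m\in\M$ \emph{nearly optimal} for $z$ if $H_m(z)-\pen(m)\ge H^*(z)-n^2$. By Lemma \ref{quiet}(a), $\mh$ is always nearly optimal for $Z$. Let $\mathcal A_J$ be the set of $z$ for which $J$ is ordinary and is a segment of some nearly optimal partition. Then
\begin{equation}\label{short}
\Eb_sS_\ell\le\sum_{|J|\le\ell}\Pb_s[Z\in\mathcal A_J]\le2\sum_{|J|\le\ell}\Pb_{s^0}[Z\in\mathcal A_J].
\end{equation}

Fix $J$ with $|J|\le\ell$. Draw $Y$ from $s^0$, and obtain $Y'$ by drawing the observations in $J$ again, independently. Let $Z'$ correspond to $Y'$. Suppose that the two independent events
\[
\{Z\in\mathcal A_J\}\qquad\text{and}\qquad\{J\text{ is quiet for }Y'\text{ and }L_J(Y')>2n^2\}
\]
both occur. Take $m$ containing $J$ and nearly optimal for $Z$. Then $H_m(Z')=H_m(Z)+L_J(Y')$, so $H^*(Z')>H^*(Z)+n^2$. The partition $m'=\mh(Y')$ is nearly optimal for $Z'$, whence
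\[
H_{m'}(Z')-\pen(m')>H^*(Z)\ge H_{m'}(Z)-\pen(m').
\]
So $H_{m'}(Z')>H_{m'}(Z)$. Segments disjoint from $J$ contribute equally to both sides, and all contributions are non-negative. Therefore some segment of $m'$ meets $J$ and is quiet for $Y'$.

Let $U$ be the union of the quiet segments of $\mh$. As $Y'$ has law $s^0$, Lemma \ref{quiet}(c) gives
\[
\Pb_{s^0}[U\cap J\ne\emptyset]\ge\frac{c\,p^\ell}{\log n}\,\Pb_{s^0}[Z\in\mathcal A_J].
\]
A point belongs to at most $\ell^2$ intervals of length at most $\ell$. So the sum over $J$ of the left-hand side is at most $\ell^2\Eb_{s^0}|U|$, which is at most $\ell^2R(s^0)/\delta$ by Lemma \ref{quiet}(b). We conclude with (\ref{short}).
\end{proof}

\subsubsection{A signal that requires short segments}
Put
\[
b=\Big\lfloor\frac{\log n}{16\log(1/p)}\Big\rfloor,\qquad q=\lfloor\min(K,n/b)/2\rfloor ,
\]
so that $p^{2b}\ge n^{-1/8}$ and $q\ge\sqrt n/3$. Let the parameter of $s$ alternate between $\theta^0$ and $\theta^1$ on the $2q$ blocks of length $b$ that form $I=\{1,\dots,2qb\}$, and keep its last value up to $n$. This signal has $2q\le K$ segments.

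Let $J$ be a segment of $\mh$ that meets $I$. If $|J\cap I|\ge2b$, each parameter occupies at least a quarter of $J\cap I$. In this case, and also if $J$ is quiet, the loss on $J$ is at least $\delta|J\cap I|$ by Lemma \ref{quiet}(b). The remaining segments are ordinary and have $|J\cap I|<2b$, and all but at most one of them lie in $I$. Hence
\[
2qb\le h^2(s,\hat s_{\mh})/\delta+2b\,(S_{2b}+1).
\]
If $R(s)\le\delta qb$, it follows that $\Eb_sS_{2b}\ge q/2-1$. Proposition \ref{transfer} then gives $R(s^0)\ge c\,n^{3/8}/\log^3n>n^{1/4}$, which is excluded. So $R(s)>\delta qb\ge c\min(n,K\log n)$.\qed

\subsection{Proof of Theorem \ref{compact}(ii)}

We have $P_{(-a,0)}(\{0\})\to1$ as $a\to\infty$. So we can choose $\theta^0$ with $p\ge e^{-1/(4\Gamma)}$, and then $p^{\ell_n}\ge n^{-1/4}$. Take any $\theta^1\ne\theta^0$, and put
\[
b=\ell_n\lceil n^{1/5}\rceil,\qquad u=\exp(n^{1/4}),\qquad k=\lceil e^u\rceil .
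\]
The signal has parameter $\theta^1$ on $(b,2b]$ and $\theta^0$ elsewhere. Call a cell $B$ \emph{exceptional} if it lies to the right of $4b$, is quiet, and satisfies $L_B>u^2$. The following two events have probability tending to one.
\begin{itemize}
\item Every non-zero observation in $[1,4b]$ is at least $2^{-k}$, and $(3b,4b]$ contains a non-zero observation. By (\ref{ak}), this fails with probability at most $Cbn^{-1/4}+p^b$.
\item There are at least $n^{1/3}$ exceptional cells. Indeed, by Lemma \ref{quiet}(c), at least $n/(2\Gamma\log n)$ cells are exceptional independently, each with probability at least $cn^{-1/2}$.
\end{itemize}
Assume that both occur, and let $m=\mh_D$ for any $D$. If all the exceptional cells lie in quiet segments of $m$, the loss is at least $\delta n^{1/3}$.

Otherwise an exceptional cell $B$ lies in an ordinary segment $J^*$ of $m$. We claim that $m$ has at most one change-point inside $[1,3b]$. If not, remove two of them and add the endpoints of $B$. This gives a partition $m'$ on the grid with $B\in m'$ and $|m'|\le D$.

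A segment of $m$ which is not in $m'$ is either $J^*$ or adjacent to a removed change-point. In the second case it is contained in $[1,4b]$ or contains $(3b,4b]$. So Lemma \ref{lik2}(a) applies to all these segments with our value of $k$, and their total contribution to $L_m$ is at most $Cn\log(k+n)<u^2$. The new segments have non-negative contributions and $L_B>u^2$, so $L_{m'}>L_m$. Refining $m'$ to exactly $D$ segments does not decrease the likelihood. This contradicts the definition of $\mh_D$ and proves the claim.

By the claim, some segment of $m$ contains at least $\lfloor b/2\rfloor$ points with each of the two parameters. The loss is then at least $4\delta\lfloor b/2\rfloor$ by Lemma \ref{quiet}(b).\qed

\subsection{Proof of Corollary \ref{cor}}

(a) If $\ell_n/\log n\to\infty$, Proposition \ref{upper}(a) applies for all large $n$, and the bound $h^2\le n$ covers the other values. Otherwise $\ell_n\le\Gamma\log n$ along a subsequence. The signals of Theorem \ref{compact}(ii) then have risk at least of order $n^{1/5}$, whereas the infimum is $O(\log n)$.

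(b) Use all partitions on the regular grid of mesh $\lceil\Gamma_0\log n\rceil$, with the penalty $\beta\phi(|m|)$. Given a signal with $K$ segments, let $m$ keep the change-points that lie on the grid and isolate the cells that contain the others. Then $|m|\le2K$ and $\KL(s,\bar s_m)\le CK\log n$. By Proposition \ref{upper}(a), $R_K(\nu)\le C'\min(n,K\log n)$. Moreover
\[
\frac{\min(n,K\log n)}{\phi(K)}\le\frac{\log n}{\log\log n},
\]
since the ratio is largest at $K=n/\log n$. For the lower bound, apply Theorem \ref{compact}(i). Either $R_1(\nu)/\phi(1)>n^{1/4}/\log(en)$, or $R_K(\nu)\ge cn$ for $K=\lceil n/\log n\rceil$, where $\phi(K)\sim n\log\log n/\log n$.\qed

\section{Conclusion}

For general exponential families, the grid condition of \cite{CL} can be weakened from $\log^2n$ to a large multiple of $\log n$ and no further. The dependence on a compact parameter set cannot be removed by any criterion. Both obstructions are absent with one parameter and present with two.

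These are worst-case statements. The two families were chosen for the purpose, the parameters in $\nu_n$ are extreme, and we claim no failure for the classical distributions listed in \cite{CL}. As in that paper, the likelihood is maximized over the whole natural parameter space. Random penalties are covered only by parts (ii) of the theorems, that is, when they act through the number of segments on a fixed grid.

\end{document}
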